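# The Exact Approximation Ratio of Greedy Decision Trees with Multiway Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision trees that identify one of $N$ equally likely entities using unit-cost multiway tests. Chakaravarthy, Pandit, Roy and Sabharwal proved that greedily minimizing the heaviest branch is a $4\log_2 N$-approximation. We show that the worst-case ratio of this algorithm is $(\frac23+o(1))\log_2N$. On tables whose optimal average depth is at least $N^\alpha$, the ratio is a step function of $\alpha$. For $\frac1{L+1}<\alpha<\frac1L$ it tends to $\rho_L$, where $\rho_1=4$ and $\rho_{L+1}=\rho_L+2+1/\rho_L$, and binary tests suffice for the lower bound. The analysis also gives a $4$-approximation in time $2^{O(\sqrt N\log N)}$ for tables with polynomially many attributes. Under the Exponential Time Hypothesis, no smaller constant can be achieved in time $2^{O(N^\alpha)}$ for any $\alpha<1$.

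## 1 Introduction

A technician who must locate a fault runs one test after another, choosing each in the light of earlier results, until only one explanation remains. A simple policy is to choose the test whose least helpful outcome leaves the fewest candidates. This paper determines how much that policy can lose.

**Decision Trees for Entity Identification - Problem Statement.** We are given a table with $N$ distinct rows (*entities*) and $m$ columns (*attributes*). A decision tree reads attributes of an unknown entity adaptively until the entity is determined. The $\mathcal{DT}$ problem asks for a tree of minimum average depth, and we denote this minimum by $\mathrm{OPT}$. An attribute may take any number of values.

**Example:** Let the entities be the binary strings of length $n$, with one attribute for each bit. For $i=0,1$, add an attribute that displays the whole string if its last bit is $i$ and is blank otherwise. These two attributes give average depth $3/2$. However, each leaves half of the strings in one branch, as a single bit does. So the policy above may read all $n$ bits. □

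The problem is NP-hard even for binary tables [1]. On such tables the greedy algorithm has ratio at most $1+\ln N$ [2] and can lose a factor of $\Omega(\log N/\log\log N)$ [3,4]. For general tables, any constant ratio below $4$ is NP-hard [5]. Chakaravarthy, Pandit, Roy and Sabharwal [6] introduced the heaviest-branch rule for general tables and proved the ratio $4\log_2N\approx5.8\ln N$. They decompose the greedy tree into $\log_2N$ layers of centroidal paths. Each layer costs at most four times the optimum, by an adaptation of the analysis of Min Sum Set Cover (MSSC) due to Feige, Lovász and Tetali [7]. A different greedy rule is known to achieve about $2\ln N$ [8]; see [9] for a table of known constants.

The closest later work is by Li, Liang and Mussmann [10]. They bound the ratio of the heaviest-branch rule by $12\log N/\log\mathrm{OPT}$, improve the constant to $4+\varepsilon$ for large binary tables, and give examples that match up to a constant factor when $\mathrm{OPT}\ge\log N$. They also obtain a $(9+\varepsilon)/\alpha$-approximation in time $2^{O(N^\alpha\log N\log m)}$.

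We ask how the factor $4$ of [6] accumulates from one layer to the next. The answer is the sequence
$$\rho_0=1,\qquad \rho_{L+1}=\rho_L+2+\frac1{\rho_L}.$$
One layer can cost $\rho_1=4$ times the optimum, but two layers can cost only $\rho_2=6.25$ times, and three only $\rho_3=8.41$ times, up to lower-order terms. This leads to three results.

1. For $\frac1{L+1}<\alpha<\frac1L$, the worst ratio of the greedy algorithm on tables with $\mathrm{OPT}\ge N^\alpha$ tends to $\rho_L$, for both binary and general tables (Theorems 1 and 2).
2. Over all tables, the leading constant $4$ in the theorem of [6] can be lowered to $2/3$ and no further (Theorem 3).
3. Ratio $\rho_L$ is achievable on every table in time $m^{O(N^{1/(L+1)})}\mathrm{poly}(N)$. This improves the $(9+\varepsilon)/\alpha$ of [10] to $2/\alpha+O(\log(2/\alpha))$. Under the Exponential Time Hypothesis (ETH), $4$ is the best constant achievable in time $2^{O(N^\alpha)}$, for every $\frac12<\alpha<1$ and polynomially many attributes (Theorem 4).

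The upper bound attaches a clock to each entity and compares it with the entity's depth in an optimal tree. Comparing greedy time with rescaled optimal time is a familiar idea [7,11]. Here the clock changes speed whenever the entity enters a new layer, so that all layers are charged to one copy of the optimum. From [10] we take the use of entropy for balanced splits and the idea of combining the greedy algorithm with exhaustive search. Our lower bound nests blocks as in [4,10], and gives each level its own power-law profile. The outermost profile approaches that of the tight MSSC example in [7]. The ETH bound follows the reductions of [5,7,12], starting from a PCP of almost linear size; the new part of Theorem 4 is the algorithm that meets it.

All results concern the unweighted problem. For $L\ge2$, the constant $\rho_L$ is shown to be optimal for the greedy algorithm only, and other algorithms may do better.

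## 2 Preliminaries

Throughout, $N\ge2$ and $\log=\log_2$. For a node $v$ of a decision tree, $S_v$ is the set of entities that reach $v$. For a set $U$ of internal nodes, let $\mathrm{cost}(U)=\sum_{v\in U}|S_v|$. The cost of all internal nodes equals the sum of the leaf depths, which we call the cost of the tree. Fix an optimal tree $T^*$ and let $d(e)$ be the depth of entity $e$ in it. Thus $\sum_e d(e)=N\cdot\mathrm{OPT}$ and $\mathrm{OPT}\ge1$.

Put $z_j=\sqrt{\rho_j}$, so that $z_0=1$ and $z_{j+1}=z_j+1/z_j$. The identity $\rho_L=1+2L+\sum_{j<L}1/\rho_j$ gives $\rho_L\ge2L+2$ for $L\ge1$, and $\rho_L=2L+\frac12\ln L+O(1)$.

We write $H(p)$ for the binary entropy function and use the standard bound $H(p)\ge4p(1-p)$. By the sparsification lemma [13], ETH implies that 3SAT formulas with $n$ variables and $O(n)$ clauses cannot be decided in time $2^{o(n)}$.

## 3 Greedy Algorithm

Let $S$ be a set of at least two entities. The *coverage* of an attribute on $S$ is $|S|$ minus the size of the largest part into which the attribute divides $S$. Let $c(S)\ge1$ be the maximum coverage on $S$. The algorithm of [6] splits $S$ by an attribute of coverage $c(S)$ and recurses on the parts. A *greedy tree* is any tree obtained in this way, with ties broken arbitrarily. We write $\mathrm{GR}$ for its average depth.

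At each internal node $v$ of a greedy tree, call the edge to one largest child *heavy* and the other edges *light*. Exactly $c_v=c(S_v)$ entities leave $v$ by light edges. The maximal paths of heavy edges correspond to the centroidal paths of [6].

**Theorem 1.** *For every table, every greedy tree and every integer $L\ge1$,*
$$\mathrm{GR}\le\rho_L(\mathrm{OPT}+1)+(L+1)N^{1/(L+1)}.$$

**Theorem 2.** *Fix an integer $L\ge1$ and $\varepsilon>0$. Let $k=k(N)$ satisfy $k/\log N\to\infty$ and $k^L/N\to0$. For all large $N$ there is a binary table with $N$ entities, $O(N)$ attributes and $\mathrm{OPT}=\Theta(k)$ on which every greedy tree has $\mathrm{GR}\ge(\rho_L-\varepsilon)\mathrm{OPT}$. The implied constants depend on $L$ and $\varepsilon$.*

So the factor $\rho_L$ in Theorem 1 cannot be lowered. Applying Theorem 2 with $L+1$ shows that the additive term cannot be replaced by $o(N^{1/(L+1)})$ either. Taking $k=N^{\alpha'}$ with $\alpha<\alpha'<1/L$ gives the following.

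**Corollary 1.** *Let $\frac1{L+1}<\alpha<\frac1L$. The maximum of $\mathrm{GR}/\mathrm{OPT}$ over tables with $N$ entities and $\mathrm{OPT}\ge N^\alpha$ tends to $\rho_L$ as $N\to\infty$. The same holds for binary tables.*

**Theorem 3.** *Every greedy tree satisfies*
$$\mathrm{GR}\le\Big(\frac23+O\Big(\frac1{\log\log N}\Big)\Big)\log N\cdot\mathrm{OPT}.$$
*For every $N$ there is a multiway table on which every greedy tree has $\mathrm{GR}\ge(\frac23\log N-O(1))\,\mathrm{OPT}$.*

**Theorem 4.** *(a) For every integer $L\ge1$, the $\mathcal{DT}$ problem has a $\rho_L$-approximation algorithm running in time $m^{N^{1/(L+1)}}\mathrm{poly}(N,m)$.*

*(b) Assume ETH and fix $\varepsilon>0$ and $\alpha<1$. No $(4-\varepsilon)$-approximation algorithm runs in time $2^{O(N^\alpha)}$, even on tables with $m\le N$.*

## 4 Analysis of the Greedy Algorithm: Proof of Theorem 1

The following counting fact is our only link between the greedy and optimal trees. It is essentially Claims 2 and 3 of [6].

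**Proposition 1.** *Let $|S|\ge2$. For every integer $t\ge0$, at most $t\,c(S)+1$ entities of $S$ have $d(e)\le t$. Hence, for every real $s\ge0$, at most $s\,c(S)$ entities of $S$ have $d(e)+1\le s$.*

*Proof.* Walk down from the root of $T^*$, always choosing the value of the current attribute that is most frequent in the whole of $S$. Stop after $t$ attributes, or earlier if a leaf is reached or the chosen branch is absent. At most $t\,c(S)$ entities of $S$ disagree with one of the chosen values. Any other entity of $S$ follows the entire walk, so it has depth at most $t$ only if the walk ends at its own leaf. This proves the first statement.

The second statement is trivial for $s<1$. Otherwise take $t=\lfloor s\rfloor-1$ and use $c(S)\ge1$. □

Let $U$ be a set of internal nodes of a greedy tree. The *level* of $v\in U$ is the number of light edges on the path from the root to $v$ whose upper endpoint lies in $U$. We prove the next lemma in Section 5.

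**Lemma 1.** *If every node of $U$ has level less than $L$, then $\mathrm{cost}(U)\le\rho_L\,N(\mathrm{OPT}+1)$.*

**Remark:** The lemma applies when $U$ consists of the first $L$ layers of centroidal paths. Bounding the layers one at a time gives the factor $4L$.

Given $M>1$, call an internal node $v$ *slow* if $c_v<|S_v|/M$ and *fast* otherwise. Let $U$ be the set of slow nodes. Each slow node has $|S_v|>M$, and a light edge out of it divides the number of entities by more than $M$. A slow node of level $j$ therefore satisfies $M<|S_v|\le N/M^j$. By Lemma 1,
$$\mathrm{cost}(\text{slow nodes})\le\rho_L\,N(\mathrm{OPT}+1)\qquad\text{whenever }M^{L+1}\ge N.\tag{1}$$

Let $H_v$ be the entropy of the branch taken at $v$ by a uniformly random entity of $S_v$. The chain rule gives $\sum_v|S_v|H_v=N\log N$.

Suppose that $v$ is fast, and put $p=c_v/|S_v|\ge1/M$. If $p\le1/2$, then $H_v\ge H(p)\ge H(1/M)\ge(\log M)/M$. If $p>1/2$, then every branch has probability below $1/2$, so $H_v\ge1\ge(\log M)/M$. It follows that
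$$\mathrm{cost}(\text{fast nodes})\le NM\,\frac{\log N}{\log M}.$$
Take $M=N^{1/(L+1)}$, add (1), and divide by $N$. This proves Theorem 1, given Lemma 1. □

## 5 Bound on the Cost of Several Centroidal Layers

We now prove Lemma 1. For $0\le j<L$, put $\sigma_j=1/(z_Lz_j)$. Each entity carries a clock that starts at $0$ and advances by $\sigma_j$ at every level-$j$ node of $U$ on its path.

All entities at a node $v\in U$ show the same time. Let $\sigma(v)$ be the advance at $v$, let $s(v)$ be the time just after it, and let $I(v)=(s(v)-\sigma(v),\,s(v)]$.

For an entity $e$, let $n_j(e)$ be the number of level-$j$ nodes on its path. Put $s_j(e)=\sum_{i\le j}\sigma_in_i(e)$ and $s_{-1}(e)=0$.

**Claim 1:** $\displaystyle\sum_e\Big(s_{L-1}(e)-\sum_{j<L}\sigma_js_j(e)\Big)\le N(\mathrm{OPT}+1)$.

*Proof.* The intervals $I(v)$ along the path of $e$ partition $(0,s_{L-1}(e)]$. Hence
$$s_{L-1}(e)\le d(e)+1+\sum_{v\in U:\,e\in S_v}\mathrm{length}\big(I(v)\cap[d(e)+1,\infty)\big).$$
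Sum this over $e$. By Proposition 1, the terms belonging to a fixed node $v$ add up to
$$\int_{I(v)}\big|\{e\in S_v:d(e)+1\le s\}\big|\,ds\;\le\;\sigma(v)\,s(v)\,c_v.$$
Pay for them by charging $\sigma(v)s(v)$ to each of the $c_v$ entities that leave $v$ by a light edge.

If $e$ is charged at a node $v$ of level $j$, then $v$ is the last level-$j$ node on its path, so $s(v)=s_j(e)$. Thus $e$ is charged at most once per level, and at most $\sum_j\sigma_js_j(e)$ in total. □

**Claim 2:** For every entity $e$,
$$\sum_{j<L}n_j(e)=\rho_L\Big(s_{L-1}(e)-\sum_{j<L}\sigma_js_j(e)\Big).$$

*Proof.* Omitting $e$ from the notation, we have $n_j=z_Lz_j(s_j-s_{j-1})$ and $\rho_L\sigma_j=z_L/z_j$. Since $z_j+1/z_j=z_{j+1}$,
$$\sum_{j<L}(n_j+\rho_L\sigma_js_j)=z_L\sum_{j<L}(z_{j+1}s_j-z_js_{j-1})=\rho_Ls_{L-1}.\qquad\square$$

Since $\mathrm{cost}(U)=\sum_e\sum_jn_j(e)$, the two claims prove Lemma 1. □

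## 6 A Matching Family of Tables: Proof of Theorem 2

Each entity $e$ will receive a *span* $\theta(e)$ and will be placed in one of roughly the first $\theta(e)$ bins of a sequence. A good tree scans the bins in order. The greedy algorithm will instead follow a nested family of *cells*, each just large enough to beat every bin.

Fix constants $\gamma_0,\dots,\gamma_{L-1},\delta,\eta\in(0,1)$, to be chosen at the end. Put
$$h_j=\prod_{i=j}^{L-1}(1+\gamma_i),\qquad g_j=\prod_{i=j}^{L-1}\frac1{1-\gamma_i}.$$
Then $h_L=g_L=1$ and $h_j\le g_j$. Asymptotic notation in this section refers to $N\to\infty$ with these constants fixed, and is uniform over all cells.

### 6.1 Cells and Spans

Arrange the entities on a line. A cell is an interval of entities together with a *level* and a *scale*. The whole line is a cell of level $0$ and scale $k$. In a cell of level $L$ and scale $t$, every entity gets span $t$.

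A cell of level $j<L$, size $n$ and scale $t$ is subdivided as follows. Put
$$\tau(r)=t\,(n/r)^{\gamma_j},\qquad b(r)=\Big\lceil\frac{(1+\eta)\,r}{h_j\,\tau(r)}\Big\rceil.$$
While the number $r$ of remaining entities exceeds $\delta n$, cut off the leftmost $b(r)$ of them as a *subcell* of level $j+1$ and scale $\tau(r)$. The entities left at the end form the *tail* of the cell and get span $h_j\tau(\delta n)$.

All scales and spans lie between $k$ and $O(k)$. By induction, a cell of level $j\le L$ has $\Theta(N/k^j)$ entities, and this number tends to infinity. In particular $b(r)=\Theta(n/k)$, and the tail has $(\delta-o(1))n$ entities. Since $b$ is nondecreasing in $r$, subcells are cut off in nonincreasing order of size.

**Lemma 2.** *Let $C$ be a cell of level $j$, size $n$ and scale $t$. Then*
$$\sum_{e\in C}\frac1{\theta(e)}=(1+o(1))\frac n{h_jt},\qquad\sum_{e\in C}\theta(e)\le(1+o(1))\,g_jnt.$$
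*If $j<L$ and $R$ is the set of $r$ entities remaining in $C$ just before some cut, then*
$$\sum_{e\in R}\frac1{\theta(e)}=(1+o(1))\frac r{h_j\tau(r)}.\tag{2}$$

*Proof.* We use downward induction on $j$, the case $j=L$ being immediate. Write $\gamma=\gamma_j$ and $u=r/n$. Sums over subcells are Riemann sums of mesh $O(1/k)$.

By the inductive hypothesis, the subcells and the tail in $R$ contribute, up to an error of $o(n/t)$,
$$\frac n{h_{j+1}t}\int_\delta^uy^\gamma\,dy+\frac{n\,\delta^{1+\gamma}}{h_jt}=\frac{n\,u^{1+\gamma}}{h_jt}=\frac r{h_j\tau(r)}.$$
As $u>\delta$, this proves (2). The case $r=n$ is the first assertion.

In the same way, the sum of the spans is at most $o(nt)$ plus
$$g_{j+1}nt\int_\delta^1y^{-\gamma}dy+h_jnt\,\delta^{1-\gamma}=nt\big(g_j(1-\delta^{1-\gamma})+h_j\delta^{1-\gamma}\big)\le g_jnt.\qquad\square$$

### 6.2 The Table and a Good Tree

The *width* $w(e)$ is the smallest number of the form $\lceil(1+\eta)^ik\rceil$, with $i\ge0$ an integer, that is at least $\theta(e)$. There are $O(1)$ distinct widths, and $w(e)\le(1+\eta)\theta(e)+1$.

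For each width $w$, deal the entities of that width from left to right into bins $1,2,\dots,w,1,2,\dots$. Their average bin number is at most $(w+1)/2$. Moreover, any one bin contains at most $\sum_{e\in R}1/\theta(e)+O(1)$ entities of an interval $R$. Since $b(r)\to\infty$, (2) implies that for large $N$,
$$\text{each set $R$ in Lemma 2 has fewer than $b(r)$ entities in any one bin.}\tag{3}$$

The attributes of the table are the indicators of the following sets:

- every cell of positive level;
- every nonempty bin;
- every set in a fixed balanced recursive bisection of each bin, down to singletons.

There are $O(N)$ attributes, and the rows are distinct. Testing bins $1,2,\dots$ until the right one is found, and then bisecting it, gives
$$\mathrm{OPT}\le\frac1N\sum_e\frac{w(e)+1}2+\lceil\log N\rceil\le(1+o(1))\,\frac{1+\eta}2\,g_0k.\tag{4}$$
Every attribute has coverage $O(N/k)$ on the set of all entities. So Proposition 1 gives $\mathrm{OPT}=\Omega(k)$, and hence $\mathrm{OPT}=\Theta(k)$.

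### 6.3 The Greedy Cost

**Lemma 3.** *Let $N$ be large. Started on a cell $C$ of level less than $L$, the greedy algorithm splits off all subcells of $C$, one at a time, in nonincreasing order of size.*

*Proof.* Suppose that the current set $S$ is $C$ with some, but not all, subcells removed. Let $C'$ be the leftmost remaining subcell. Let $R\supseteq S$ be the set of $r$ entities that remained in the construction just before $C'$ was cut.

The tail lies in $S$ and is larger than any subcell. So the coverage of each remaining subcell equals its size, and the largest such size is $|C'|=b(r)$. By (3), every subset of a bin has smaller coverage. So does every cell properly contained in a remaining subcell. Every other cell contains $S$ or is disjoint from it, and has coverage $0$. The algorithm must therefore choose a largest remaining subcell. □

By induction, every cell is the entity set of a node in every greedy tree. Within a cell, the nodes that split off subcells have exactly the sizes $r$ at which the construction made its cuts, however ties are broken. In a cell of level $j$, each such $r$ satisfies
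$$r=(1-o(1))\,\frac{h_j}{1+\eta}\,b(r)\,\tau(r).$$
Here $b(r)\tau(r)$ is the size of the subcell times its scale. Let $W_j$ be the sum of size times scale over all cells of level $j$. Then
$$N\cdot\mathrm{GR}\ge\frac{1-o(1)}{1+\eta}\sum_{j<L}h_jW_{j+1}.$$
We have $W_0=Nk$, and the Riemann sums used in Lemma 2 give
$$W_{j+1}=(1+o(1))\,W_j\,\frac{1-\delta^{1-\gamma_j}}{1-\gamma_j}.$$
Combining these with (4),
$$\liminf_{N\to\infty}\frac{\mathrm{GR}}{\mathrm{OPT}}\ge\frac2{(1+\eta)^2g_0}\sum_{j<L}h_j\prod_{i\le j}\frac{1-\delta^{1-\gamma_i}}{1-\gamma_i}.$$
As $\delta,\eta\to0$, the right side tends to
$$Q_L=2\sum_{j<L}(1+\gamma_j)\prod_{j<i<L}(1-\gamma_i^2).$$

These numbers satisfy $Q_1=2(1+\gamma_0)$ and $Q_{j+1}=(1-\gamma_j^2)Q_j+2(1+\gamma_j)$. Choose $\gamma_j=1/\rho_j$ for $j\ge1$, and observe that
$$(1-\rho_j^{-2})\rho_j+2(1+\rho_j^{-1})=\rho_{j+1}.$$
As $\gamma_0\to1$ we have $Q_1\to\rho_1$, and hence $Q_L\to\rho_L$. Fixing first $\gamma_0$ close to $1$, and then $\delta$ and $\eta$ small, proves Theorem 2. □

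## 7 The Worst Case over All Tables: Proof of Theorem 3

### 7.1 The Lower Bound

We remove the ties from the example in Section 1. The entities are $1,\dots,N$. One attribute displays the entity if it is odd and is blank otherwise. A second does the same for even entities. Testing them in this order gives $\mathrm{OPT}\le3/2$.

Starting from the whole range, cut every interval of length $r\ge10$ into two intervals of length $\lfloor r/2\rfloor-1$ and a remainder of length $2$ or $3$. Recurse on the two long parts. For each interval that is cut, add an attribute reporting which of its three parts contains the entity, or that none does.

On an interval that is cut, its own attribute has heaviest branch $\lfloor r/2\rfloor-1$. Every other attribute has a branch of size at least $\lfloor r/2\rfloor$. So the greedy algorithm is forced to follow the cuts.

Whenever $2^i\le N/13$, there are $2^i$ long intervals at depth $i$, each of length at least $N/2^i-3\ge10$. Hence
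$$\mathrm{GR}\ge\sum_{i\ge0:\,2^i\le N/13}\Big(1-\frac{3\cdot2^i}N\Big)=\log N-O(1).$$

### 7.2 The Upper Bound

Let $N$ be large and put $M=\lceil(\log N)^{1/4}\rceil$. By (1) with $L=\lceil\log N/\log M\rceil$, the slow nodes cost $O(N\cdot\mathrm{OPT}\cdot\log N/\log\log N)$. Each path contains at most $M^2$ nodes with $|S_v|<M^2$, so these nodes cost at most $NM^2$. Call all other internal nodes *regular*.

For any node $v$, let $\mu_v$ be the mean of $\min(d(e),M)$ over $S_v$. For a child $w$ of $v$, put $q_w=|S_w|/|S_v|$. Define the truncated entropy
$$\Lambda_v=\sum_wq_w\min\{3,\log(1/q_w)\},$$
where the sum is over the children of $v$.

**Lemma 4.** *Every regular node satisfies $\mu_v\Lambda_v\ge\frac32-\frac3M$.*

*Proof.* Put $p=c_v/|S_v|\ge1/M$ and $\varphi=\sum_{t=0}^\infty\max(0,1-tp)$. The terms with $t\ge M$ vanish. By Proposition 1,
$$\mu_v=\sum_{t=0}^{M-1}\Pr_{e\in S_v}[d(e)>t]\ge\varphi-\frac M{|S_v|}\ge\varphi-\frac1M.$$
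Since $\Lambda_v\le3$, it suffices to show that $\varphi\Lambda_v\ge3/2$. The trapezoid rule for a convex function gives $\varphi\ge(1+p)/(2p)$, and the first two terms give $\varphi\ge2-p$.

- If $p\le1/8$, every light child has $q_w\le1/8$. So $\Lambda_v\ge3p$ and $\varphi\Lambda_v\ge3/2$.
- If $1/8\le p\le1/2$, then $\Lambda_v\ge H(p)\ge4p(1-p)$. So $\varphi\Lambda_v\ge2(1-p^2)\ge3/2$.
- If $p\ge1/2$, every child has $\log(1/q_w)\ge\log\frac1{1-p}\ge2p$. So $\varphi\Lambda_v\ge2p(2-p)\ge3/2$. □

For each internal node $v$, define
$$\Delta_v=\sum_wq_w\mu_w\log(1/q_w),\qquad V_v=\sum_wq_w(\mu_w-\mu_v)^2.$$
Both are nonnegative. The numbers $\log(1/q_w)$ along any root-to-leaf path add up to $\log N$. Also, $|S_v|V_v=\sum_w|S_w|\mu_w^2-|S_v|\mu_v^2$, which telescopes over the tree. Therefore
$$\sum_v|S_v|\Delta_v\le N\cdot\mathrm{OPT}\cdot\log N,\qquad\sum_v|S_v|V_v\le NM^2.$$

At a regular node, Lemma 4 and the inequality $3|y|\le1/M+3My^2$ give
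$$\Delta_v\ge\mu_v\Lambda_v-3\sum_wq_w|\mu_w-\mu_v|\ge\frac32-\frac4M-3MV_v.$$
Multiplying by $|S_v|$ and summing,
$$\Big(\frac32-\frac4M\Big)\,\mathrm{cost}(\text{regular nodes})\le N\,(\mathrm{OPT}\cdot\log N+3M^3).$$
Adding the costs of the other two kinds of nodes proves Theorem 3. □

## 8 Subexponential Time: Proof of Theorem 4

### 8.1 The Algorithm

Put $M=N^{1/(L+1)}$ and $\ell=\lceil M\rceil+1$, and fix a tie-breaking rule. We compute the cheapest tree that is arbitrary in its first $\ell$ levels and greedy below them. To do so, try every attribute that splits the current set, solve each part recursively with one level fewer, and keep the best result. For each sequence of at most $\ell$ attributes, the sets reached are disjoint. The running time is therefore $m^\ell\,\mathrm{poly}(N,m)$.

One candidate agrees with $T^*$ in its first $\ell$ levels. In it, each entity with $d(e)\le\ell$ pays $d(e)$. Apply Theorem 1 to each greedy subtree, comparing it with the corresponding subtree of $T^*$. The total cost of the remaining entities is then at most the sum, over those entities, of
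$$\ell+\rho_L\,(d(e)-\ell+1)+(L+1)M.$$
This expression is at most $\rho_Ld(e)$, because
$$(\rho_L-1)\ell-\rho_L\ge(\rho_L-1)M-1\ge(2L+1)M-1\ge(L+1)M.$$
This proves part (a). □

### 8.2 The Lower Bound

We use the theorem of Moshkovitz and Raz [14], in the form given in [15, Theorem 10]. For every constant $\nu>0$, there is a polynomial-time reduction from 3SAT formulas of size $n$ to Label Cover instances with the following properties.

- The instance has a biregular bipartite graph $(X,Y,F)$ with $|F|\le n^{1+o(1)}$, an alphabet $\Sigma$ of constant size, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. An edge $f=(x,y)$ is satisfied if $\pi_f$ sends the label of $x$ to the label of $y$.
- If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\nu$ fraction of the edges.

The next lemma is Feige's coverage gap [12] at almost linear size.

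**Lemma 5.** *Assume ETH and fix $\eta,\alpha\in(0,1)$. Consider inputs consisting of an integer $k$ and at most $u$ sets whose union has $u$ elements. No algorithm running in time $2^{O(u^\alpha)}$ distinguishes between the following cases.*

- *Yes: some $k$ sets cover all elements.*
- *No: for every $t\ge0$, any $tk$ sets leave at least an $e^{-t}-\eta$ fraction of the elements uncovered.*

*Proof.* Only $t\le t_0=\ln(1/\eta)$ matters. Choose an integer $r\ge2$ such that $(1-1/r)^{rt}\ge e^{-t}-\eta/3$ on $[0,t_0]$. Put $B=3rt_0/\eta$ and $\nu=\eta/(3r^2B^2)$, and apply the reduction above.

If $|Y|\le n/\log n$, trying all labelings of $Y$ decides the formula in time $2^{o(n)}$. So we may assume that the vertices of $Y$ have degree $n^{o(1)}$.

An element is a tuple $(y,f_1,\dots,f_r,\psi)$, where $y\in Y$, the $f_i$ are edges at $y$ (repetitions allowed), and $\psi:\Sigma\to\{1,\dots,r\}$. There are $u\le n^{1+o(1)}$ elements. For each $x\in X$ and $\lambda\in\Sigma$ there is a set. It contains the element if, for some $i$, the edge $f_i$ is incident with $x$ and $\psi(\pi_{f_i}(\lambda))=i$. There are at most $u$ sets. Put $k=|X|$.

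A labeling that satisfies every edge selects $k$ sets. They cover each element through the index $i=\psi(\text{label of }y)$. In particular, we may reject the formula at once if some element lies in no set.

Now suppose that the formula is unsatisfiable. A choice of $tk$ sets gives lists $Z_x\subseteq\Sigma$ of average size $t$. In a random element, the endpoint $x_i\in X$ of each $f_i$ is uniformly distributed. By Markov's inequality, some $|Z_{x_i}|$ exceeds $B$ with probability at most $\eta/3$.

For $i\ne j$, let $\beta$ be the probability that $Z_{x_i}$ and $Z_{x_j}$ both have size at most $B$ and that $\pi_{f_i}(Z_{x_i})$ meets $\pi_{f_j}(Z_{x_j})$. Label each $x$ by a random member of its list. Label each $y$ by choosing a random incident edge and projecting a fresh random member of the list at its other end. Use arbitrary labels where lists are empty. In expectation this satisfies at least a $\beta/B^2$ fraction of the edges, so $\beta\le B^2\nu$.

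Thus, except with probability $2\eta/3$, the $r$ projected lists are pairwise disjoint. When they are, the probability over $\psi$ that the element is uncovered is at least $(1-1/r)^{\sum_i|Z_{x_i}|}$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/r)^{rt}-2\eta/3\ge e^{-t}-\eta.$$
Since $u^\alpha=o(n)$, an algorithm distinguishing the two cases would contradict ETH. □

We amplify this gap using the weights of [7]. Let $J$ be a large constant, put $\eta=1/J$, and take $J$ disjoint copies of the set system. Replace each element of copy $i$ by $2(J!)^2/i^2$ entities. Copy $i$ then has $P/i^2$ entities, where $P=2(J!)^2u$.

Each set in each copy becomes an attribute that displays the entity if it belongs to the set, and is blank otherwise. The rows are distinct, $N=O(u)$, and $m\le Ju\le N$.

In the Yes case, testing the covers of copies $1,\dots,J$ in order costs at most
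$$\sum_{i\le J}\frac P{i^2}\cdot ik\le Pk\,(1+\ln J).$$

In the No case, take any tree and any real $s\in[2,J]$. Consider the first $\lfloor sk\rfloor$ attributes on the path of blank answers, or all of them if the path is shorter. Suppose that $t_ik$ of these attributes come from copy $i$, so that $\sum_it_i\le s$. Each uncovered element stands for at least two entities that have not yet been separated. Hence the number of entities of depth greater than $sk$ is at least
$$P\sum_{i\le J}\frac{e^{-t_i}-\eta}{i^2}.$$

Put $j=\lceil s/2\rceil$. Tangent lines to the exponential function give
$$\frac{e^{-t_i}}{i^2}\ge\frac{1+2\ln(j/i)-t_i}{j^2}\quad(i\le j),\qquad\frac{e^{-t_i}}{i^2}\ge\frac1{i^2}-\frac{t_i}{j^2}\quad(i>j).$$
By Stirling's formula, $\sum_{i\le j}\ln(j/i)=j-O(\log s)$. The number of entities of depth greater than $sk$ is therefore at least
$$P\Big(\frac{4j-s}{j^2}-O\Big(\frac{\log s}{s^2}+\frac1J\Big)\Big)\ge P\Big(\frac4s-O\Big(\frac{\log s}{s^2}+\frac1J\Big)\Big).$$
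Integrating over $s\in[2,J]$ shows that the tree costs at least $Pk\,(4\ln J-O(1))$, with an absolute implied constant.

For large $J$, this exceeds $(4-\varepsilon)Pk\,(1+\ln J)$. A $(4-\varepsilon)$-approximation running in time $2^{O(N^\alpha)}$ would thus contradict Lemma 5. This proves part (b). □
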